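# Regular Sets of Equations over Free Groups Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic constraint solver stores a set of equations as a regular language and asks whether some member has a solution. Over a free group, Makanin's algorithm answers this question for each member separately. We show that no algorithm answers it for the language. This holds in every free group of finite rank at least three, already for equations in *one* unknown. It holds in rank two if the unknown is confined to a finitely generated subgroup. The proof shows that the Nielsen transformation of two words, with regular constraints on both the words and the steps taken, simulates a machine with two stacks. The same construction gives an analogue of the Davis–Putnam–Robinson–Matiyasevich theorem: if extra generators are allowed, the projections of solution sets of regular systems are exactly the recursively enumerable relations. We also prove undecidability of submonoid membership with unknown generators (rank at least two, with a subgroup constraint), and of the existence of an automorphism that satisfies rational constraints together with its inverse (rank at least four).

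## 1. Introduction

Equations between words are the basic constraints of string solving. Makanin (1977, 1982) proved that their satisfiability is decidable over free monoids and over free groups. In free groups it remains decidable when the unknowns are restricted by finite automata (Diekert et al., 2005). Practical procedures use the simpler *Nielsen transformation*, which repeatedly removes one unknown from an end of another and so produces many similar equations.

Chen et al. (2023) proposed to process these equations together. They keep a whole set of word equations in one automaton and transform the automaton. They also suggest abstraction and invariant learning, which replace this set by a larger and possibly infinite regular language. Their approach raises the following question.

> Given a regular language of equations, can we decide whether it contains a satisfiable one?

The answer can depend on the encoding. Chen et al. write the two sides of an equation on parallel tracks. An automaton can then compare the sides, and this alone causes undecidability. Indeed, it is undecidable whether a synchronous relation contains a pair $(u,v)$ such that $zu=v$ is solvable in the free monoid (Barceló et al., 2013). If an equation is written on one track, the automaton has no such power.

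In this paper, we answer the one-track question for free groups, the setting in which Nielsen (1917) introduced his transformation. We write $L\doteq g$ for the disjunction of the equations $w=g$ with $w\in L$. Our main result (Theorem 11) is that **every free group of finite rank at least three has a fixed regular language $L$ of terms in one unknown such that it is undecidable, given $g$, whether $L\doteq g$ is satisfiable.** In rank two, we prove this with the unknown restricted to a fixed finitely generated subgroup.

The number of unknowns is optimal, since the problem without unknowns is decidable (Benois, 1969). Moreover, each single equation in one unknown can be solved in polynomial time (Bormotov et al., 2009). Our proof depends on cancellation, and we make no claim about the one-track problem over free monoids.

To explain the idea, consider the constraint
$$\{x,y^{-1}\}^*\doteq a\quad\wedge\quad\{x,y^{-1}\}^*\doteq b^{-1}.$$
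One model is $x=ab$, $y=bab$, because then $xy^{-1}=b^{-1}$ and $xxy^{-1}=a$. The terms $xy^{-1}$ and $xxy^{-1}$ record a run of the Nielsen transformation from $(ab,bab)$ through $(ab,b)$ to $(a,b)$. Two regular disjunctions can thus describe runs of any length.

Now insert words over further letters into the gaps between the letters of $x$ and $y$, and also into the gaps of the two terms. Every step of the run involves one gap of each kind. The gaps of neighbouring steps must fit together, for otherwise the terms do not cancel. By restricting both kinds of gaps with automata, we obtain a computation whose memory is passed from step to step.

We develop the construction stepwise. Section 3 identifies the runs with walks of $2\times2$ matrices. Section 4 uses these walks to define any finitely generated subgroup of a direct product of two free groups, and then any recursively enumerable relation. Section 5 reduces the resulting systems to one disjunction in one unknown. Section 6 treats submonoid membership, automorphisms, and two decidable cases.

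## 2. Preliminaries

### 2.1. Free groups

We write $F(\Sigma)$ for the free group on $\Sigma$, and $*$ for the free product. Groups introduced as free groups have finite rank. A subset of $F(\Sigma)$ is *rational* if it is the image of a regular language over $\Sigma\cup\Sigma^{-1}$. Finitely generated subgroups are rational. Inside a regular expression, a rational set stands for a regular language that represents it.

We abbreviate "recursively enumerable" to *r.e.*, and completeness refers to many-one reductions. Besides normal forms in free and amalgamated products, we use the following facts.

**Proposition 1** (see Lyndon and Schupp, 1977).

1. A surjective homomorphism between free groups of the same finite rank is injective.
2. Every free group embeds in every free group of rank at least two.
3. In $F*\langle d\rangle$, the subgroups $d^iFd^{-i}$, $i\in\mathbb Z$, generate their free product. The elements $hdh^{-1}$, $h\in F$, freely generate a subgroup.
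4. Two cyclically reduced words are conjugate iff they are cyclic shifts of each other.
5. (Higman, 1961) A finitely generated group with an r.e. set of defining relations embeds in a finitely presented group.

### 2.2. Regular clauses

Let $F=F(\Sigma)$, and let $\mathbb X$ be a finite set of unknowns. A *term* is a word over $\Sigma\cup\mathbb X$ and the inverses of these symbols. An *assignment* $I\colon\mathbb X\to F$ extends to terms and to languages of terms. If $L$ has the single unknown $z$ and $I(z)=\zeta$, we write $L(\zeta)$ for $I(L)$, and similarly for two unknowns.

A *regular clause* $L\doteq g$ consists of a regular language $L$ of terms and an element $g\in F$. An assignment $I$ is its *model* if $g\in I(L)$. A *regular system* is a finite conjunction of regular clauses, and it is *satisfiable* if its clauses have a common model. A *rational constraint* $x\in R$ is the regular clause $xR^{-1}\doteq1$.

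## 3. The Nielsen Transformation with Memory

In this section, we fix a free group $G$ and put $P=G*F(a,b)$.

### 3.1. Decorated words

A *decorated word* over $\{a,b\}$ is an element
$$A=e_1s_1e_2\cdots s_{n-1}e_n,\qquad n\ge1,\quad e_i\in\{a,b\},\quad s_i\in G.$$
This expression is unique. We call $n$ the *length* $|A|$, the word $e_1\cdots e_n$ the *skeleton*, and the $s_i$ the *gaps* of $A$. A gap may equal $1$.

A decorated word $B$ is a *prefix* of $A$ if $A=B$, or if $A=BsA'$ for some $s\in G$ and some decorated word $A'$. In the second case the prefix is *proper*. Suffixes are defined symmetrically. A pair $(A,B)$ is *generating* if $G\cup\{A,B\}$ generates $P$.

We first show that the Nielsen transformation never gets stuck on a generating pair. For trivial $G$, this is the description of invertible two-letter substitutions by Wen and Wen (1994). The proof is a form of the folding argument of Stallings (1983).

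**Lemma 2.** *Let $(A,B)$ be a generating pair of decorated words. Then $\{A,B\}=\{a,b\}$, or one of $A,B$ is a proper prefix or a proper suffix of the other.*

*Proof.* By symmetry, let $m=|A|\ge n=|B|$. The two skeletons generate $F(a,b)$, so they differ. This settles the case $m=1$ and shows that $A\ne B$. Suppose that $m\ge2$ and that $B$ is neither a prefix nor a suffix of $A$. We construct a right action of $P$ with a point $o$ that is fixed by $G$, $A$, and $B$, but not by both $a$ and $b$. This contradicts the assumption that the pair is generating.

The underlying set consists of $o$ and countably infinitely many copies of $G$, called *cells*. The group $G$ fixes $o$ and acts on each cell by right multiplication. A *diagram* is a finite set of arrows between points, labelled by $a$ or $b$, in which no two arrows with the same label share a source or share a target.

Every diagram extends to an action of $P$. If it has no $e$-arrow from $o$ to $o$, we can choose the extension so that $e$ moves $o$. It therefore suffices to find a diagram with at most one arrow from $o$ to $o$, in which both $A$ and $B$ lead from $o$ to $o$.

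To *draw* a decorated word $e_1s_1\cdots e_k$ from $\omega$ to $\omega'$, we take points $\omega_1,\dots,\omega_{k-1}$ in distinct fresh cells and add the arrows
$$\omega\xrightarrow{e_1}\omega_1,\qquad \omega_1s_1\xrightarrow{e_2}\omega_2,\qquad\dots,\qquad\omega_{k-1}s_{k-1}\xrightarrow{e_k}\omega'.$$
The result is a diagram if previously no $e_1$-arrow left $\omega$ and no $e_k$-arrow entered $\omega'$.

Let $p$ and $q$ be the lengths of the longest common prefix and the longest common suffix of $A$ and $B$, with value $0$ if there is none. Then $p,q<n$.

*Case $p+q<m$.* Write $A=e_1s_1\cdots e_m$, and draw $B$ from $o$ to $o$. Let $\omega$ be the point reached from $o$ by $e_1s_1\cdots e_ps_p$. Let $\omega'$ be the point from which $s_{m-q}e_{m-q+1}\cdots e_m$ leads to $o$. Here $\omega=o$ if $p=0$, and $\omega'=o$ if $q=0$.

The group $G$ acts freely on each cell, so the maximality of $p$ implies that no $e_{p+1}$-arrow leaves $\omega$. Likewise, no $e_{m-q}$-arrow enters $\omega'$. Draw $e_{p+1}s_{p+1}\cdots e_{m-q}$ from $\omega$ to $\omega'$. Now $A$ and $B$ both lead from $o$ to $o$. The second path has both ends at $o$ only if $p=q=0$, and then it has $m\ge2$ arrows. So an arrow from $o$ to $o$ can only come from $B$.

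*Case $p+q\ge m$.* Then $p,q\ge1$. Also $m>n$, since otherwise the skeletons would coincide. Let $D$ be the common suffix of length $q$, and write $B=B_1sD$ and $A=A_1s'D$. Since $|A_1|=m-q\le p$, the word $A_1$ is a prefix of $B$. It is longer than $B_1$, so for some decorated word $E$,
$$B=B_1sD,\qquad A=B_1sEs'D.$$

Choose a point $\theta$ in a cell. Draw $B_1$ from $o$ to $\theta s^{-1}$, and then $E$ from $\theta$ to $\theta s'^{-1}$. This gives a diagram. Indeed, if the two last arrows had the same label and target, then $A$ and $B$ would have a common suffix of length $q+1$.

Now read $D$ from $\theta$. Only the arrows of $E$ can be met. If all of $D$ could be read, then $D$ would be a prefix of $(Es')^kE$ for large $k$, and hence of $Es'D$. This would make $B$ a prefix of $A$. So the reading stops at a point $\omega\ne o$ that has no arrow for the next letter. No arrow enters $o$ yet, so we can draw the unread part of $D$ from $\omega$ to $o$. Then $A$ and $B$ lead from $o$ to $o$, and no arrow goes from $o$ to $o$. ∎

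### 3.2. Transformation rules as operations on squares

The memory of a run is a *square*, that is, a matrix
$$Q=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}$$
with entries in $G$. Its *row quotients* are $\alpha\beta^{-1}$ and $\gamma\delta^{-1}$. Its *column quotients* are $\alpha^{-1}\gamma$ and $\beta^{-1}\delta$. We attach the entries to the four ends of a pair of decorated words by putting
$$Q[A,B]=(\delta^{-1}A\alpha,\ \gamma^{-1}B^{-1}\beta).$$

Let $(\xi,\eta)=Q[A,B]$. Table 1 lists the four ways of removing one word from an end of the other. Each rule shortens the pair and overwrites one entry of $Q$. The last column gives $Q[A,B]$ for the new square and the new pair.

**Table 1.** The rules. The element $c$ is computed from the old square.

| Rule | Condition | New pair | Update | $c$ | New $(\xi,\eta)$ |
|---|---|---|---|---|---|
| 1 | $A=A'sB$ | $(A',B)$ | $\alpha:=s\beta$ | $\alpha^{-1}\gamma$ | $(\xi c\eta,\ \eta)$ |
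| 2 | $B=B'sA$ | $(A,B')$ | $\gamma:=s\delta$ | $\alpha^{-1}\gamma$ | $(\xi,\ \xi c\eta)$ |
| 3 | $A=BsA'$ | $(A',B)$ | $\delta:=s^{-1}\gamma$ | $\beta^{-1}\delta$ | $(\eta c\xi,\ \eta)$ |
| 4 | $B=AsB'$ | $(A,B')$ | $\beta:=s^{-1}\alpha$ | $\beta^{-1}\delta$ | $(\xi,\ \eta c\xi)$ |

The last column follows from the identities
$$\xi(\alpha^{-1}\gamma)\eta=\delta^{-1}AB^{-1}\beta,\qquad \eta(\beta^{-1}\delta)\xi=\gamma^{-1}B^{-1}A\alpha.$$
In every rule, $s$ is the **new row quotient** and $c$ is the **old column quotient** at the overwritten entry.

Let $X,Y$ be new letters. Starting from $(X,Y)$ and applying the operations in the last column along a run, we obtain a pair of decorated words over $\{X,Y\}$. We call it the *record* of the run. For a decorated word $U$ over $\{X,Y\}$, we write $U(\xi,\eta)$ for its value at $X=\xi$, $Y=\eta$.

**Example 1.** Let both rows of $Q$ be $(\alpha,\beta)$. Choose $c\in G$, and put $s=\alpha c\beta^{-1}$, $A=asb$, and $B=bsasb$. Rule 2 gives the pair $(asb,b)$ and changes the lower left entry to $\alpha c$. Rule 1 then gives $(a,b)$ and changes the upper left entry to $\alpha c$. The record is $(XcXY,\,XY)$, and indeed
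$$\xi c\xi\eta=\beta^{-1}a\,\alpha c,\qquad \xi\eta=(\alpha c)^{-1}b^{-1}\beta.$$
The run has pushed $c$ onto the left column. ∎

### 3.3. Constraining a run

Fix sets $S,C\subseteq G$. A square is *admissible* if its row quotients lie in $S$ and its column quotients lie in $C$. Two admissible squares are *connected* if they are joined by a finite sequence of admissible squares in which neighbours differ in at most one entry.

**Lemma 3.** *Admissible squares $Q$ and $Q'$ are connected iff there are decorated words $A,B$ over $\{a,b\}$ with all gaps in $S$, and decorated words $U,V$ over $\{X,Y\}$ with all gaps in $C$, such that*
$$\big(U(\xi,\eta),V(\xi,\eta)\big)=Q'[a,b],\qquad\text{where }(\xi,\eta)=Q[A,B].\tag{1}$$

*Proof.* Let $Q=Q_0,\dots,Q_k=Q'$ be a connecting sequence without repetitions. The entry changed in step $i$ selects a rule. Let $s_i\in S$ be the new row quotient and $c_i\in C$ the old column quotient at that entry.

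Put $(A_k,B_k)=(a,b)$, and define $(A_{i-1},B_{i-1})$ from $(A_i,B_i)$ by the condition of the selected rule, with $s=s_i$. This gives a run from $(A,B)=(A_0,B_0)$ whose squares are the $Q_i$. The gaps of $A,B$ are the $s_i$, and the gaps of its record $(U,V)$ are the $c_i$. Equation (1) follows from Table 1 by induction.

Conversely, assume (1). Then $a,b\in\langle G,A,B\rangle$, so $(A,B)$ is generating. Let $h\colon G*F(X,Y)\to P$ fix $G$ and send $X,Y$ to $\xi,\eta$. This homomorphism is surjective, and hence injective by Proposition 1(1).

The rules preserve $\langle G,A,B\rangle$ and decrease $|A|+|B|$. By Lemma 2, there is a run from $(A,B)$ to a pair $(A_k,B_k)$ with $\{A_k,B_k\}=\{a,b\}$. Let $Q=Q_0,\dots,Q_k$ be its squares, let $s_i,c_i$ be the elements used in step $i$, and let $(U_k,V_k)$ be its record. Then
$$\big(h(U_k),h(V_k)\big)=Q_k[A_k,B_k].$$

If $B_k=a$, then (1) and the injectivity of $h$ give $V_k\in GU^{-1}G$. This is impossible, because $V_k$ and $U$ both have positive total exponent in $X,Y$. Hence $(A_k,B_k)=(a,b)$, and injectivity gives $U_k\in GUG$ and $V_k\in GVG$. By uniqueness of normal forms, $U_k=U$, $V_k=V$, and $Q_k=Q'$.

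Every word in the run is a factor of $A$ or $B$. So each $s_i$ is a gap of $A$ or $B$ and lies in $S$. Every word of an intermediate record is a factor of $U$ or $V$. So each $c_i$ lies in $C$.

A row of $Q_i$ is either a row of $Q$, or it was last written in some step $j\le i$ and has quotient $s_j$. A column of $Q_i$ is either a column of $Q'$, or it is next overwritten in some step $j>i$ and has quotient $c_j$. Thus every $Q_i$ is admissible. ∎

## 4. Encoding Computations into Regular Systems

We now choose $S$ and $C$. The two columns of a square will serve as stacks, and the row quotients will keep their control states close to each other.

### 4.1. Subgroups of a direct product

Let $H$ be a free group, and let $M\le H\times H$ be generated by $(u_1,v_1),\dots,(u_k,v_k)$. Let $\Gamma$ be the graph formed by $k$ cycles of length five that share one vertex $0$ and are otherwise disjoint. We write $p\approx q$ if the vertices $p,q$ are equal or adjacent. A *walk* is a sequence of consecutive steps $pq$ with $p\approx q$.

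We give each step two labels $\lambda(pq),\mu(pq)\in H$ and multiply labels along walks. We choose them so that stationary steps have label $1$, reversing a step inverts its labels, and one turn around the $i$-th cycle has labels $u_i$ and $v_i$. Then:

- the pairs $(\lambda(\pi),\mu(\pi))$ for closed walks $\pi$ at $0$ are exactly the elements of $M$;
- a closed walk of length at most four has both labels equal to $1$, since $\Gamma$ has no cycle that short.

Take new letters $l_p,r_p$ for every vertex $p$, and let $G$ be the free product of $H$ with the free group on these letters. Define
$$S=\{\,u\,l_p\,r_q^{-1}v^{-1}\mid u,v\in H,\ p\approx q\,\},$$
$$C=\{\,l_p^{-1}\lambda(pq)\,l_q,\ \ r_p^{-1}\mu(pq)\,r_q\mid p\approx q\,\}.$$
The set $S$ is rational. The set $C$ is finite, contains $1$, and is closed under inverses. For $u,v\in H$, let $Q(u,v)$ be the square whose two rows both equal $(ul_0,vr_0)$. It is admissible.

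The intended entries of a square have the form $ul_p$ on the left and $vr_q$ on the right. A connecting sequence need not keep this form, so we use an invariant that depends only on a row quotient. An element $s\in S$ has a unique expression $ul_pr_q^{-1}v^{-1}$. We assign to it the left coset
$$\operatorname{inv}(s)=\big(u\,\lambda(\pi),\ v\,\mu(qp)\,\mu(\pi)\big)M,$$
where $\pi$ is any walk from $p$ to $0$. Another choice of $\pi$ multiplies the pair on the right by an element of $M$, so the coset is well defined.

**Lemma 4.** *The row quotients $s,s'$ of an admissible square satisfy $\operatorname{inv}(s)=\operatorname{inv}(s')$.*

*Proof.* With $s=\alpha\beta^{-1}$ and $s'=\gamma\delta^{-1}$, we have
$$s^{-1}s'=\beta\,(\alpha^{-1}\gamma)(\beta^{-1}\delta)^{-1}\beta^{-1}.$$
So $s^{-1}s'$ is conjugate to $c_1c_2$ for some $c_1,c_2\in C$. On the other hand, write $s=ul_pr_q^{-1}v^{-1}$ and $s'=u'l_{p'}r_{q'}^{-1}v'^{-1}$. Then $s^{-1}s'$ is conjugate to
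$$\big(l_p^{-1}\,u^{-1}u'\,l_{p'}\big)\big(r_{q'}^{-1}\,v'^{-1}v\,r_q\big).\tag{2}$$

Call a nontrivial element $l_i^{-1}hl_j$ or $r_i^{-1}hr_j$, with $h\in H$, a left or right *brick* from $i$ to $j$. One brick *fits* another if they are on the same side and the first ends where the second starts. Their product is then a brick or $1$.

Consider a nonempty cyclic sequence of bricks in which no brick fits its successor. It spells a cyclically reduced word. The bricks can be recovered from this word, since each extends from a letter $l_i^{-1}$ or $r_i^{-1}$ to the next letter $l_j$ or $r_j$. By Proposition 1(4), the conjugacy class determines the cyclic sequence.

In $c_1c_2$, delete trivial factors and merge fitting bricks, after a cyclic shift if necessary. We obtain either $1$ or a cyclically reduced sequence of one or two bricks. These bricks carry the labels of walks of total length at most two. A single remaining brick does not fit itself, because a closed walk of length at most two has trivial labels. In particular, $c_1c_2$ is not conjugate to a nontrivial element of $H$.

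Now delete trivial factors from (2). What remains is $1$, two bricks on different sides, or a single brick. A single brick does not fit itself, since it would then be conjugate to a nontrivial element of $H$. We can therefore compare the two cyclic sequences. This gives a walk $\pi$ from $p$ to $p'$ and a walk $\kappa$ from $q$ to $q'$, of total length at most two, such that
$$u'=u\lambda(\pi),\qquad v'=v\mu(\kappa).$$
A deleted factor corresponds to the empty walk.

The step $qp$, the walk $\pi$, the step $p'q'$, and the reverse of $\kappa$ form a closed walk of length at most four. Hence $\mu(qp)\mu(\pi)=\mu(\kappa)\mu(q'p')$. Let $\pi'$ be a walk from $p'$ to $0$. Computing $\operatorname{inv}(s)$ with the walk $\pi\pi'$, we get
$$\operatorname{inv}(s)=\big(u'\lambda(\pi'),\ v'\mu(q'p')\mu(\pi')\big)M=\operatorname{inv}(s').\qquad∎$$

**Lemma 5.** *The squares $Q(1,1)$ and $Q(u,v)$ are connected iff $(u,v)\in M$.*

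*Proof.* Neighbours in a connecting sequence share a row. By Lemma 4, all row quotients in the sequence have the same invariant. At the two ends this invariant is $M$ and $(u,v)M$, so $(u,v)\in M$.

Conversely, follow a closed walk at $0$ with labels $(u,v)$. Suppose that before a step $pq$ both rows are $(hl_p,h'r_p)$. Replace the two left entries, one after the other, by $h\lambda(pq)l_q$. Then replace the two right entries by $h'\mu(pq)r_q$. All these squares are admissible, and the walk ends at $Q(u,v)$. ∎

We can now write down a regular system over $P=G*F(a,b)$ in unknowns $x,y$. Let
$$R=\{a,b\}\big(S\{a,b\}\big)^*$$
be the rational set of decorated words with gaps in $S$. Put
$$T=\{\,r_0^{-1}x\,l_0,\ \ l_0^{-1}y^{-1}r_0\,\},\qquad L_M=T(CT)^*,$$
and define
$$\Phi_M(u,v):\qquad x\in R\ \wedge\ y\in R\ \wedge\ L_M\doteq r_0^{-1}v^{-1}a\,u\,l_0\ \wedge\ L_M\doteq l_0^{-1}u^{-1}b^{-1}v\,r_0.$$
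Only the right-hand sides depend on $u$ and $v$.

**Theorem 6.** *For $u,v\in H$, the system $\Phi_M(u,v)$ is satisfiable over $P$ iff $(u,v)\in M$.*

*Proof.* The system expresses (1) for $Q=Q(1,1)$ and $Q'=Q(u,v)$, with $x=A$ and $y=B$. Apply Lemmas 3 and 5. ∎

### 4.2. Recursively enumerable relations

Subgroups of $H\times H$ can encode any r.e. relation. This is a standard combination of the constructions of Higman (1961) and Mihailova (1958). We give the proof of the form that we need.

**Lemma 7.** *Let $F$ be a free group and let $E\subseteq F^k$ be r.e. There are a free group $H$ with free factor $F$, a term $\tau(z_1,\dots,z_k)$ over $H$, and a finitely generated subgroup $M\le H\times H$ such that, for all $\bar g\in F^k$,*
$$\bar g\in E\iff(\tau(\bar g),\tau(\bar g))\in M.$$

*Proof.* Let $F^+=F*F(d,e)$ and
$$\tau=(z_1d\cdots z_kd)\,e\,(z_1d\cdots z_kd)^{-1}.$$
By Proposition 1(3), the elements $\tau(\bar g)$, $\bar g\in F^k$, are distinct and freely generate a subgroup. So $\tau(\bar g)$ lies in $J=\langle\tau(E)\rangle$ iff $\bar g\in E$.

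The amalgam of two copies of $F^+$ along $J$ has an r.e. presentation, so it embeds in a finitely presented group $\Pi$. The two resulting maps $F^+\to\Pi$ agree exactly on $J$. Add one free generator to $F^+$ for each generator of $\Pi$. This gives a free group $H$ and surjections $f_1,f_2\colon H\to\Pi$ that extend the two maps. The subgroup
$$M=\{(u,v)\mid f_1(u)=f_2(v)\}$$
has the required property.

To generate $M$, choose finitely many of its elements whose first coordinates generate $H$ and whose second coordinates generate $H$. Add the pairs $(r,1)$, where $r$ ranges over a finite set that normally generates $\ker f_1$. The subgroup generated contains $\ker f_1\times\{1\}$ and maps onto the second factor, so it equals $M$. ∎

**Theorem 8.** *Let $F$ be a free group. A relation $E\subseteq F^k$ is r.e. iff there are a free group $P$ with free factor $F$ and a regular system over $P$, in unknowns $z_1,\dots,z_k,x,y$, such that $E$ is the set of values of $(z_1,\dots,z_k)$ in its models.*

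*Proof.* The models of a regular system can be enumerated, which gives one direction. For the other, take $H,\tau,M$ from Lemma 7. Use the constraints $z_i\in F$ together with $\Phi_M(\tau,\tau)$, where the right-hand sides containing $\tau$ are moved to the left. Theorem 6 gives the result. ∎

## 5. Reducing a System to One Clause in One Unknown

Fix regular languages $L_1,\dots,L_m$ over a free group $F$, in unknowns $x_1,\dots,x_n$. We transform the system $\bigwedge_j L_j\doteq g_j$ in two stages. The languages we construct do not depend on the $g_j$.

### 5.1. Merging unknowns and clauses

Let $F'=F*\langle d\rangle$ and $F^{(i)}=d^iFd^{-i}$. Put
$$K=\langle F^{(1)},\dots,F^{(n)}\rangle,\qquad K_i=\langle F^{(j)}\mid 1\le j\le n,\ j\ne i\rangle.$$
A single unknown $z\in K$ will store $x_i$ in the factor $F^{(i)}$. To extract $x_i$, the automaton guesses constants that cancel the other factors. It cannot check its guesses, but a retraction will erase the wrong ones.

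Let $L_j'$ arise from $L_j$ by substituting the regular language $d^{-i}K_i\,z^{\pm1}K_i\,d^{i}$ for each symbol $x_i^{\pm1}$. Over $F''=F'*\langle e\rangle$, put
$$\widehat L=\prod_{j=1}^m e^jL_j'e^{-j},\qquad\widehat g=\prod_{j=1}^m e^jg_je^{-j}.$$

**Lemma 9.** *The system $\bigwedge_jL_j\doteq g_j$ is satisfiable over $F$ iff $\widehat g\in\widehat L(\zeta)$ for some $\zeta\in K$.*

*Proof.* The subgroups $e^jF'e^{-j}$ generate their free product. So for $\zeta\in K$, we have $\widehat g\in\widehat L(\zeta)$ iff $g_j\in L_j'(\zeta)$ for all $j$.

Given a model $I$, let $\zeta=\prod_i d^iI(x_i)d^{-i}$. Then $d^{-i}K_i\zeta^{\pm1}K_id^i$ contains $I(x_i)^{\pm1}$. Hence $g_j\in I(L_j)\subseteq L_j'(\zeta)$.

Conversely, suppose that $\zeta\in K$ and $g_j\in L_j'(\zeta)$ for all $j$. Let $N$ be the free product of all $F^{(i)}$, $i\in\mathbb Z$. Let $\rho\colon N\to F$ fix $F^{(0)}$ and kill the other factors, and define $I(x_i)=\rho(d^{-i}\zeta d^i)$. The subgroup $d^{-i}K_id^i$ lies in $\ker\rho$. So every element of $d^{-i}K_i\zeta^{\pm1}K_id^i$ lies in $N$ and has image $I(x_i)^{\pm1}$. Therefore
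$$g_j=\rho(g_j)\in\rho(L_j'(\zeta))\subseteq I(L_j).\qquad∎$$

### 5.2. Removing the last constraint

A free group of rank at least three has the form $F_0*\langle t\rangle$, where $F_0$ has rank at least two. We regard $F''$ as a subgroup of $F_0$. The letter $t$ will separate the test $z\in K$ from the rest of the clause. The value of $z$ could itself contain $t$, so we append four factors that prevent this:
$$L^\sharp=t\,zK\,t^{-1}\cdot\widehat L\cdot\prod_{j=1}^4e^{m+j}\,z^{(-1)^j}K\,e^{-(m+j)}.$$

**Lemma 10.** *For $\zeta\in F_0*\langle t\rangle$, we have $\widehat g\in L^\sharp(\zeta)$ iff $\zeta\in K$ and $\widehat g\in\widehat L(\zeta)$.*

*Proof.* If $\zeta\in K$, all five added factors can be made trivial, which gives one direction. For the other, suppose that
$$\widehat g=t\,\zeta k\,t^{-1}\,W(\zeta),\tag{3}$$
where $k\in K$ and $W$ is a term from the part of $L^\sharp$ that follows $t^{-1}$.

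First let $\zeta\in F_0$. Then (3) gives $t\zeta kt^{-1}\in F_0$, so $\zeta k=1$ and $\zeta\in K$. Comparing components in the free product of the groups $e^jF'e^{-j}$ shows that the last four factors are trivial. Hence $\widehat g\in\widehat L(\zeta)$.

Now suppose that the reduced word of $\zeta$ contains $\ell\ge1$ letters $t^{\pm1}$. Reduce $W$ in the group $(F'*\langle z\rangle)*\langle e\rangle$. Its last four letters $z^{\pm1}$ survive, because each is preceded by a surviving letter $e$. Their signs alternate. The same holds for the normal form of $W$ in $F_0*\langle z\rangle$.

Write $\zeta=h\zeta_0h'$, where $h,h'\in F_0$ and the reduced word $\zeta_0$ begins and ends with $t^{\pm1}$. Substituting $hzh'$ for $z$ cancels no letter $z^{\pm1}$, since a constant between two such letters of opposite sign is only conjugated. Therefore
$$W(\zeta)=h_0\,\zeta_0^{\,j_1}h_1\cdots\zeta_0^{\,j_r}h_r,$$
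where $r\ge4$, all $j_i\ne0$, all $h_i\in F_0$, and $h_1,\dots,h_{r-1}\ne1$.

The reduced word of a nonzero power of $\zeta_0$ begins and ends with $t^{\pm1}$ and contains at least $\ell$ such letters. So the reduced word of $W(\zeta)$ contains at least $4\ell$ letters $t^{\pm1}$. By (3), it contains at most $\ell+2$. This is a contradiction. ∎

**Theorem 11.**

1. *Every free group of finite rank at least three has a regular language $L$ of terms in one unknown such that the set $\{g\mid L\doteq g\text{ is satisfiable}\}$ is r.e.-complete.*
2. *Every free group of finite rank at least two has a regular language $L$ of terms in one unknown $z$ and a finitely generated subgroup $K$ such that the set $\{g\mid L\doteq g\wedge z\in K\text{ is satisfiable}\}$ is r.e.-complete.*

*Proof.* Sets of both forms are r.e. Apply Lemma 7 to an r.e.-complete set $E$. Theorem 6 reduces $E$ to the satisfiability of a regular system with fixed languages and computable right-hand sides. Lemma 9, followed by an embedding of $F''$ into the given group, proves (2). Lemmas 9 and 10 prove (1) with $L=L^\sharp$. ∎

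## 6. Extensions

### 6.1. Submonoid membership

The automaton of a clause can be replaced by a single Kleene star. We encode its states as free generators, as Lohrey and Steinberg (2010) do in their comparison of rational subsets with submonoids.

**Theorem 12.** *Every free group $F$ of finite rank at least two has terms $w_1,\dots,w_k$ in one unknown and a finitely generated subgroup $K$ for which the following problem is undecidable: given $g\in F$, is there $\zeta\in K$ with $g\in\{w_1(\zeta),\dots,w_k(\zeta)\}^*$?*

*Proof.* Take $\widehat L$, $K$, and $F''$ from the proof of Theorem 11. Choose an automaton for $\widehat L$ with one initial state $i$ and one final state $f\ne i$, allowing empty transitions. Adjoin its states to $F''$ as free generators, and embed the resulting group in $F$. For every transition from $p$ to $q$ with label $w$, take the term $pwq^{-1}$.

Let $\zeta\in K$. We claim that $i\,\widehat g f^{-1}$ is a product of values of these terms iff $\widehat g\in\widehat L(\zeta)$. An accepting path gives such a product.

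Conversely, take a shortest such product and split it into maximal blocks that form paths of the automaton. A block has value $phq^{-1}$ with $h\in F''$, and this value is nontrivial by minimality. The next block starts in a state other than $q$. So none of the state letters at the ends of blocks cancel. The element $i\,\widehat gf^{-1}$ has two state letters, so there is only one block. It is an accepting path with value $\widehat g$. ∎

The subgroup $K$ is itself a finitely generated submonoid. Hence, for a sufficiently large fixed $k$, the positive existential theory of $F$ with constants and the predicate $x\in\{y_1,\dots,y_k\}^*$ is undecidable.

### 6.2. Automorphisms

The algorithm of Whitehead (1936) decides whether an automorphism maps one given tuple of elements to another. We show that rational constraints on both an automorphism and its inverse lead to undecidability.

**Theorem 13.** *Fix $n\ge4$. Given rational subsets $R_1,\dots,R_n,R_1',\dots,R_n'$ of $F(a_1,\dots,a_n)$, it is undecidable whether some automorphism $\varphi$ satisfies $\varphi(a_i)\in R_i$ and $\varphi^{-1}(a_i)\in R_i'$ for all $i$.*

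*Proof.* By Lemma 7, choose $M$ with undecidable membership, and use the notation of Section 4.1. Embed $G$ in a free group $G'$ of rank $n-2$, and work in $G'*F(a,b)$. Given $u,v\in H$, require that $\varphi$ fix the generators of $G'$, that $\varphi(a),\varphi(b)\in R$, and that
$$\varphi^{-1}(a)\in v\,r_0\,L_M(a,b)\,l_0^{-1}u^{-1},\qquad\varphi^{-1}(b)\in\big(u\,l_0\,L_M(a,b)\,r_0^{-1}v^{-1}\big)^{-1}.$$
All these sets are rational.

Since $\varphi(L_M(a,b))=L_M(\varphi(a),\varphi(b))$, the constraints say that $(\varphi(a),\varphi(b))$ is a model of $\Phi_M(u,v)$. Conversely, a model defines an endomorphism that fixes $G'$. Its image contains $a$ and $b$, so it is an automorphism by Proposition 1(1). The result follows from Theorem 6. ∎

### 6.3. Decidable cases

Our reduction needs a disjunction, and it needs unboundedly many occurrences of the unknown. We deduce this from the decidability of finite systems of equations with rational constraints over free groups (Diekert et al., 2005).

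**Proposition 14.** *Over a free group, the following are decidable:*

1. *satisfiability of regular systems in which the number of occurrences of unknowns in a term is bounded;*
2. *the existence of an assignment that satisfies all equations $w=g$ with $w$ in a given regular language.*

*Proof.* We may assume that every state of each automaton lies on an accepting path.

In (1), no transition labelled by an unknown or its inverse lies on a cycle. So accepting paths use only finitely many sequences of such transitions. For each choice of sequences, replace the constant parts before, between, and after these transitions by fresh unknowns with rational constraints.

In (2), introduce an unknown $y_p$ for every state $p$. Require $y_p=1$ at initial states, $y_p=g$ at final states, and $y_pw=y_q$ for each transition from $p$ to $q$ with label $w$. These equations imply the given ones. Conversely, if the given equations hold, then by cancellation all paths from an initial state to $p$ have the same value. We take this value for $y_p$. ∎

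**Discussion.** Table 2 summarizes the results. In the undecidable cases, the unsatisfiable instances are not r.e. Consequently, no sound and effectively checkable class of certificates covers all of them. This applies to regular invariants, whatever encoding, abstraction, or acceleration is used to find them.

**Table 2.** Regular languages of equations over a free group.

| Constraint | Rank | Status |
|---|---|---|
| All equations of a regular language | any | decidable (Proposition 14) |
| Regular clauses with boundedly many occurrences of unknowns | any | decidable (Proposition 14) |
| One regular clause, one unknown in a fixed subgroup | $\ge2$ | r.e.-complete (Theorem 11) |
| One regular clause, one unrestricted unknown | $\ge3$ | r.e.-complete (Theorem 11) |

We do not settle the last row in rank two. We also leave open whether Theorem 12 holds with subgroups in place of submonoids. Our construction relies on the set $C$ allowing only short moves, and this property is lost when $C$ is replaced by the subgroup it generates.

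## 7. Related Work

The representation of a set of equations by an automaton comes from Chen et al. (2023), who work over free monoids. Asking whether a regular language contains a positive instance of a problem is known as regular realizability (Vyalyi, 2011) or regular intersection emptiness (Güler et al., 2018). Barceló et al. (2011) study regular expressions with variables, mainly variables that range over letters. The closest undecidability result known to us is that of Barceló et al. (2013), which uses synchronous relations between two words.

On the decidable side, Benois (1969) treats regular clauses without unknowns, while Makanin (1982) and Diekert et al. (2005) treat finitely many equations with unknowns. Theorem 11 shows that their natural common generalization is undecidable.

Equations are known to become undecidable under constraints that count or match symbols. Over free monoids, these include letter-counting constraints (Büchi and Senger, 1988) and length constraints (Gambhir, 2026). Over free groups, they include abelianization constraints (Ciobanu and Garreta, 2024) and visibly pushdown constraints (Ciobanu and Turaev, 2026). Gambhir's proof also encodes long Nielsen runs, and it controls them through length equalities. Here the runs are controlled by finite automata alone.

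Without gaps, the pairs in Section 3 are the invertible substitutions of Wen and Wen (1994). The fact that their inverses become positive after one letter is inverted belongs to the known duality of Sturmian morphisms (see Berthé et al., 2008). The passage from r.e. sets to subgroups of a direct product is due to Higman and Mihailova. To our knowledge, the correspondence with walks of squares (Lemma 3) and the simulation built on it are new.

Decidable relatives of the problem in Theorem 13 include Whitehead's problem and, in rank two, the question whether an automorphism maps a given element into a given finitely generated subgroup (Silva and Weil, 2010).
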